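# Optimal model averaging for Poisson regressions of unrestricted dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zou, Wang, Zhang and Zou (2022) average $S$ Poisson regressions on $p<n$ covariates, using weights that minimize an unbiased estimate of the Kullback–Leibler (KL) risk. They prove asymptotic optimality when the smallest approximation error dominates $p\sqrt{Sn}$. We study the same weights for candidates fitted with arbitrary nonrandom convex penalties, on any fixed design of rank $r\le\min(n,p)$. Suppose that the counts are independent Poisson variables with bounded means, and that the fitted means are constrained to stay above a positive constant. Then the weights are asymptotically optimal once the oracle loss dominates $\min(r,S^{2/3}r^{1/3})$. No sparsity, eigenvalue or dimension condition is needed. For $S\ge3$ and $r\to\infty$, specially constructed penalties show that this threshold cannot be lowered for this criterion. For unpenalized candidates under the original regularity conditions and $p^2/n\to0$, the approximation error need only dominate $p(p+\log n)$, whatever $S$ is. If the true and quasi-true log-means are also bounded, the oracle loss need only dominate $\min(S,p)$.

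**JEL Classification:** C13, C25, C52

**Keywords:** Asymptotic optimality; Convex penalty; High dimension; Model averaging; Poisson regression

## 1 Introduction

Counts such as patents or insurance claims are commonly predicted by Poisson regression. When there are many covariates, the analyst must decide which to use and how strongly to regularize the fit. Model averaging replaces these decisions by a weighted combination of candidate fits. Following Hansen (2007), the weights are called asymptotically optimal if their loss, divided by the loss of the best weights (the oracle loss), tends to one.

Zou et al. (2022) choose the weights by minimizing an exactly unbiased estimate of the KL risk, derived from the Stein–Chen identity. Their main theorem gives asymptotic optimality when $\xi_n/(p\sqrt{Sn})\to\infty$, where $\xi_n$ is the smallest KL approximation error over the weights. This excludes correct and nearly correct models. It also forces $Sp^2/n\to0$, so averaging over all subsets is covered only for $p=O(\log n)$. They leave the case $p>n$ as an open problem.

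Other optimality results for generalized linear models also compare each estimator with a quasi-true parameter to which it converges (Zhang et al., 2016; Ando and Li, 2017; Yu et al., 2025). Two recent papers treat penalized candidates with $p>n$. Wan et al. (2025) use cross-validation. They assume sparse quasi-true parameters and an approximation error that, summed over the observations, dominates $\sqrt n$. Yu et al. (2026) obtain finite-sample bounds for lasso candidates under sparsity and restricted eigenvalue conditions.

Sharper results exist for simpler candidates. For least squares, Zhang (2021) and Peng (2025) need only an oracle risk that dominates $S^2$. Optimal aggregation rates are known for affine estimators (Bellec, 2018; Peng, 2026) and for nonrandom candidates in generalized linear models (Rigollet, 2012). The work closest to ours in method is Bellec and Zhang (2021). They use a second-order Stein formula to analyze selection among nonlinear estimators under Gaussian noise.

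This paper makes three contributions. All concern independent Poisson counts, fixed designs and the unchanged criterion of Zou et al. (2022).

First, we remove the restrictions on dimension and design. The candidates may use any nonrandom convex penalties, subject to a condition that holds when the true means are bounded and the fitted means are constrained away from zero. A finite-sample inequality then gives optimality whenever the oracle loss dominates
$$\psi(S,r)=\min\{r,\ S^{2/3}r^{1/3}\},$$
where $r$ is the rank of the design. For fixed $S$ this is at most of order $n^{1/3}$, however large $p$ is. The candidates need not be sparse, misspecified or consistent for anything.

Second, for $S\ge3$ and $r\to\infty$ we show that $\psi(S,r)$ is the exact worst-case threshold of the criterion over this class.

Third, we return to unpenalized maximum likelihood with $p^2/n\to0$ and obtain a theorem that contains the original one. With bounded log-means, the threshold falls to $\min(S,p)$.

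Section 2 defines the estimator, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Model setup and estimation

### 2.1 Averaging estimates in Poisson regression

Let $y_1,\dots,y_n$ be independent Poisson variables with means $\mu_i>0$, and put $\varepsilon=y-\mu$. The means need not follow any regression model. We write $|a|$ for the Euclidean norm, $\|a\|^2=\sum_i\mu_ia_i^2$, and $\mathbf e_i$ for the $i$th unit vector. The letters $c$ and $C$ denote positive constants that may change between occurrences.

For a data vector $z\in[0,\infty)^n$, candidate $s\in\{1,\dots,S\}$ estimates the vector of log-means by
$$\hat\theta_s(z)=\arg\min_{\theta\in\mathbb R^n}\Big\{\sum_{i=1}^n(e^{\theta_i}-z_i\theta_i)+h_s(\theta)\Big\}.\tag{1}$$
Here $h_s$ is a nonrandom, proper, closed convex function with domain $\Theta_s$. All the $\Theta_s$ lie in one translate of a linear space $V$ of dimension $r\ge1$. This is no restriction, since $V=\mathbb R^n$ is allowed.

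For example, let $X$ be an $n\times p$ design with rows $x_i^\top$, and let $X_{(s)}$ consist of $p_s$ of its columns. Take $h_s(\theta)=\min\{\mathrm{pen}_s(\beta):X_{(s)}\beta=\theta\}$, with the value $+\infty$ if there is no such $\beta$. This covers the lasso, ridge, elastic net and group lasso, and $r=\operatorname{rank}X$. Offsets and closed convex constraints can be added.

For $w$ in the simplex $\mathcal W=\{w\in[0,1]^S:\sum_sw_s=1\}$, the averaging estimate is $\hat\theta(w,z)=\sum_sw_s\hat\theta_s(z)$. In the regression case this is the same as averaging coefficients.

### 2.2 Weight choice criterion

Let $u_w(y)=\hat\theta(w,y)-\log\mu$ and $\phi(x)=e^x-1-x$. The KL loss and the oracle loss are
$$\mathrm{KL}(w)=\sum_i\mu_i\,\phi(u_{w,i}),\qquad \Xi_n=\min_{w\in\mathcal W}\mathrm{KL}(w).$$
Unlike $\xi_n$, the oracle loss includes estimation error. Up to terms free of $w$, the criterion of Zou et al. (2022) is
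$$\mathcal C(w)=\sum_i\big[\exp\{\hat\theta_i(w,y)\}-y_i\,\hat\theta_i(w,y-\mathbf e_i)\big],\tag{2}$$
where the second term is zero when $y_i=0$. Its unbiasedness rests on Chen (1975); see also Deledalle (2017). Throughout, $\hat w$ is any minimizer of (2) over $\mathcal W$.

For functions of $y$, define
$$D_if(y)=f(y+\mathbf e_i)-f(y),\qquad \delta(u)=\sum_i\{y_iu_i(y-\mathbf e_i)-\mu_iu_i(y)\}.$$
Direct substitution gives
$$\mathcal C(w)-c_0=\mathrm{KL}(w)-\delta(u_w),\qquad c_0=\sum_i(\mu_i-y_i\log\mu_i).\tag{3}$$
The error of the criterion is therefore linear in $w$. Its size is controlled by a known consequence of the Kabanov–Skorokhod isometry (Last, 2016).

**Lemma 1.** *If $u:\mathbb N_0^n\to\mathbb R^n$ has polynomial growth, then $E\delta(u)=0$ and*
$$E\delta(u)^2\le E\|u\|^2+\sum_i\mu_iE\|D_iu\|^2 .$$

*Proof.* Appendix A.1.

## 3 Asymptotic properties

All quantities may depend on $n$. We first treat general convex candidates, then show that the result is sharp, and finally consider unpenalized fits.

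### 3.1 Asymptotic optimality

**Condition 1.** *There is $M\ge1$ such that, for every $s$:*

*(a) $\theta_i\ge\log\mu_i-M$ for all $\theta\in\Theta_s$ and all $i$;*

*(b) $\|\theta-\theta'\|^2\le M\sum_i(e^{\theta_i}-e^{\theta_i'})(\theta_i-\theta_i')$ for all $\theta,\theta'\in\Theta_s$;*

*(c) for each $i$, either $e^{\theta_i}\ge1/M$ for all $\theta\in\Theta_s$, or $|\theta_i-\theta_i'|\le M$ for all $\theta,\theta'\in\Theta_s$.*

All three parts follow from a floor on the fitted means:
$$e^{\theta_i}\ge\max(1,\mu_i)/M\quad\text{for all }\theta\in\Theta_s,\ i\text{ and }s.\tag{4}$$
So if $\mu_i\le\bar\mu$ and each fit is computed under the linear constraints $\theta_i\ge\log\kappa$, with $0<\kappa\le1$, we may take $M=\max(1,\bar\mu)/\kappa$. The analyst need not know $\bar\mu$, and the constraints do not alter a fit that already satisfies them.

Condition 1 also holds if $M^{-1}\le e^{\theta_i}/\mu_i\le M$ on every $\Theta_s$. This version permits arbitrarily unequal exposures.

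**Theorem 1.** *Under Condition 1, for all $n$, $S$ and $r$, there is a random variable $\Lambda\ge0$ with $E\Lambda\le300M\psi(S,r)$ such that*
$$|\mathcal C(w)-c_0-\mathrm{KL}(w)|\le\sqrt{\Lambda\,\mathrm{KL}(w)}+\Lambda\quad\text{for all }w\in\mathcal W.\tag{5}$$
*Consequently,*
$$E\Big(\sqrt{\mathrm{KL}(\hat w)}-\sqrt{\Xi_n}\Big)^2\le1200\,M\,\psi(S,r).\tag{6}$$
*In particular, if $M\psi(S,r)/\Xi_n\to0$ in probability, then*
$$\frac{\mathrm{KL}(\hat w)}{\inf_{w\in\mathcal W}\mathrm{KL}(w)}\to1\quad\text{in probability.}\tag{7}$$

*Proof.* Appendix A.2.

Suppose that $M$ is bounded and $p$ is arbitrary. If the oracle loss has order $n$, then (7) holds for any $S=o(n)$. If it has order $n^\gamma$ with $\gamma>1/3$, then (7) holds for any $S=o(n^{(3\gamma-1)/2})$. If it dominates $r$, the number of candidates is unrestricted.

Since (5) is uniform in $w$, the theorem also holds when both minimizations are restricted to the same data-dependent closed subset of $\mathcal W$. This covers any rule for screening the $S$ candidates.

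### 3.2 Sharpness of the threshold

The proof of Theorem 1 uses only second moments, so one might expect a finer argument to improve the dependence on $S$. The next result rules this out.

**Theorem 2.** *Let $r\to\infty$, $n>r$ and $S\ge3$, and let $\ell_n\ge0$ be any sequence. For $\mu_1=\dots=\mu_n=1$ there are $S$ candidates of the form (1), with $\dim V=r$ and satisfying (4) with $M=1$, such that $\Xi_n=\ell_n$ for every sample and*
$$\Pr\big\{\mathrm{KL}(\hat w)\ge\Xi_n+10^{-6}\psi(S,r)\big\}\to1 .$$
*Hence (7) fails for these candidates whenever $0<\ell_n=O\{\psi(S,r)\}$.*

*Proof.* Appendix A.3.

For bounded $M$, both the rate in (6) and the condition for (7) are therefore best possible. The penalties in the proof are polyhedral and built for the purpose. They exploit the discreteness of the counts: a checksum of the data singles out one candidate whose loss the criterion badly underestimates. The theorem concerns criterion (2) and makes no claim about other weight choices.

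### 3.3 Model averaging with unpenalized candidates

We now consider the estimator of Zou et al. (2022) itself. Candidate $s$ is the ordinary maximum likelihood fit on $X_{(s)}$, with no penalty or constraint.

**Condition 2.** *For each $s$ there is $\beta_s^*$ solving $X_{(s)}^\top\{\exp(X_{(s)}\beta)-\mu\}=0$. There are constants $c,C,\rho>0$ such that $\sum_i\mu_i^2\le Cn$, $\max_i|x_i|\le C\sqrt p$, $\max_s|\beta_s^*|\le C\sqrt p$, and, for all $s$,*
$$\lambda_{\min}\Big\{\frac1n\sum_i\exp(x_{(s),i}^\top\beta)\,x_{(s),i}x_{(s),i}^\top\Big\}\ge c\quad\text{whenever }|\beta-\beta^*_s|\le\rho .$$

These requirements are a subset of Conditions 1–4 of Zou et al. (2022). We apply their bound (12) to the full covariate vector, as their proofs do.

**Condition 3.** *$\max_i|\log\mu_i|\le C$ and $\max_{s,i}|x_{(s),i}^\top\beta_s^*|\le C$.*

This is the analogue of their bound (20). Let $\mathrm{KL}^*(w)$ be the KL loss of $\sum_sw_sX_{(s)}\beta_s^*$, so that $\xi_n=\min_w\mathrm{KL}^*(w)$.

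**Theorem 3.** *Assume Condition 2 and $p^2/n\to0$, and let $S$ be arbitrary. With probability tending to one, all the maximum likelihood estimates in (2) exist. Moreover:*

*(i) $\sqrt{\mathrm{KL}(\hat w)}=\sqrt{\Xi_n}+O_P\big(\sqrt{(p+\log n)\,\psi(S,p)}\big)$, and (7) holds if $\xi_n/\{p(p+\log n)\}\to\infty$.*

*(ii) If Condition 3 also holds, then $\sqrt{\mathrm{KL}(\hat w)}=\sqrt{\Xi_n}+O_P\big(\sqrt{\min(S,p)}\big)$, and (7) holds if $\min(S,p)/\Xi_n\to0$ in probability.*

*Proof.* Appendix A.4.

Part (i) contains Theorem 1 of Zou et al. (2022) for Poisson responses. To see this, compare $\beta_s^*$ with $\beta=0$ to get $\xi_n\le\sum_i(1-\mu_i+\mu_i\log\mu_i)\le Cn$. Their requirement $Sp^2n/\xi_n^2\to0$ then implies both $p^2/n\to0$ and $p(p+\log n)=o(\xi_n)$. Part (i) also covers all $2^p-1$ subsets for $p=o(\sqrt n)$.

Part (ii) permits correct models. When $S$ is fixed, it requires only that the oracle loss diverge.

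## 4 Conclusion

For convex candidates satisfying Condition 1 with bounded $M$, the Stein–Chen weights are asymptotically optimal in any dimension once the oracle loss dominates $\min(r,S^{2/3}r^{1/3})$. For $S\ge3$ and $r\to\infty$, no smaller threshold works for the whole class.

Three questions remain. We do not know whether standard penalties such as the lasso attain the worst case. We also do not know whether another criterion has a smaller threshold. Finally, we have not treated out-of-sample loss or exploited sparsity, so our theorems do not subsume the random-design results of Wan et al. (2025) for exponentially many candidates.

## References

T. Ando and K.-C. Li. A weight-relaxed model averaging approach for high-dimensional generalized linear models. *Annals of Statistics*, 45:2654–2679, 2017.

P. C. Bellec. Optimal bounds for aggregation of affine estimators. *Annals of Statistics*, 46:30–59, 2018.

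P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics*, 49:1864–1903, 2021.

L. H. Y. Chen. Poisson approximation for dependent trials. *Annals of Probability*, 3:534–545, 1975.

C.-A. Deledalle. Estimation of Kullback–Leibler losses for noisy recovery problems within the exponential family. *Electronic Journal of Statistics*, 11:3141–3164, 2017.

B. E. Hansen. Least squares model averaging. *Econometrica*, 75:1175–1189, 2007.

G. Last. Stochastic analysis for Poisson processes. In G. Peccati and M. Reitzner, editors, *Stochastic Analysis for Poisson Point Processes*. Springer, 2016.

G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

J. Peng. Mallows-type model averaging: Non-asymptotic analysis and all-subset combination. arXiv:2505.02637, 2025.

J. Peng. Optimal rates for aggregation of affine estimators. arXiv:2609.07166, 2026.

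P. Rigollet. Kullback–Leibler aggregation and misspecified generalized linear models. *Annals of Statistics*, 40:639–665, 2012.

A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161:307–345, 2017.

R. R. Varshamov and G. M. Tenengolts. Codes which correct single asymmetric errors. *Automation and Remote Control*, 26:286–290, 1965.

Z. Wan, F. Fang, and B. Jiang. High-dimensional model averaging via cross-validation. arXiv:2506.08451, 2025.

P. Whittle. Bounds for the moments of linear and quadratic forms in independent variables. *Theory of Probability and Its Applications*, 5:302–305, 1960.

D. Yu, W. Li, and X. Zhang. Optimal model averaging for high-dimensional models and scaling law. arXiv:2612.20667, 2026.

D. Yu, X. Zhang, and H. Liang. Unified optimal model averaging with a general loss function based on cross-validation. *Journal of the American Statistical Association*, 2025.

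X. Zhang. A new study on asymptotic optimality of least squares model averaging. *Econometric Theory*, 37:388–407, 2021.

X. Zhang, D. Yu, G. Zou, and H. Liang. Optimal model averaging estimation for generalized linear models and generalized linear mixed-effects models. *Journal of the American Statistical Association*, 111:1775–1790, 2016.

J. Zou, W. Wang, X. Zhang, and G. Zou. Optimal model averaging for divergent-dimensional Poisson regressions. *Econometric Reviews*, 41:775–805, 2022.

## Appendix

### A.1 Lemmas

For $f$ of polynomial growth, the Stein–Chen identity states that $E\{y_if(y-\mathbf e_i)\}=\mu_iEf(y)$. It gives the first relation below. The second is the Poisson Poincaré inequality (Last and Penrose, 2017, Theorem 18.7):
$$E\{\varepsilon_if(y)\}=\mu_iED_if,\qquad \operatorname{Var}f\le\sum_i\mu_iE(D_if)^2.\tag{A.1}$$
For a nonrandom linear space $U$, let $\zeta_U=\sup\{\varepsilon^\top a:a\in U,\ \|a\|\le1\}$. Expanding in a $\|\cdot\|$-orthonormal basis gives $E\zeta_U^2=\dim U$. In the same way, the numbers $\lambda_i=\sup\{a_i^2:a\in V,\ \|a\|\le1\}$ satisfy $\sum_i\mu_i\lambda_i=r$.

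**Proof of Lemma 1.** The Stein–Chen identity gives $E\{f\delta(u)\}=\sum_i\mu_iE(u_iD_if)$. Taking $f=1$ shows that $E\delta(u)=0$. From the definition, $D_i\delta(u)=u_i+\delta(D_iu)$. Applying the first formula twice,
$$E\delta(u)^2=E\|u\|^2+\sum_{i,j}\mu_i\mu_jE(D_iu_j\,D_ju_i).$$
Now bound each product by $\{(D_iu_j)^2+(D_ju_i)^2\}/2$. ∎

The next lemma adapts the classical firm nonexpansiveness of proximal maps.

**Lemma 2.** *Under Condition 1, the minimizer in (1) exists and is unique. For $z,z'\in[0,\infty)^n$, put $\theta=\hat\theta_s(z)$, $\theta'=\hat\theta_s(z')$ and $\Delta=\theta-\theta'$. Then*
$$M^{-1}\|\Delta\|^2\le\sum_j(e^{\theta_j}-e^{\theta_j'})\Delta_j\le(z-z')^\top\Delta.\tag{A.2}$$
*If $z=z'+\tau\mathbf e_i$ with $0\le\tau\le1$, then $0\le\Delta_i\le M\min(1,\lambda_i)$.*

*Proof.* The set $\Theta_s$ is bounded below and $h_s$ has an affine minorant, so the objective is coercive. It is also closed and strictly convex, which gives existence and uniqueness.

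Optimality means that $z-e^\theta\in\partial h_s(\theta)$. Monotonicity of the subdifferential gives the second inequality in (A.2), and Condition 1(b) gives the first.

Let $z=z'+\tau\mathbf e_i$ with $\tau>0$; the case $\tau=0$ is trivial. Then (A.2) gives $\Delta_i\ge0$ and $\Delta_i^2\le\lambda_i\|\Delta\|^2\le M\lambda_i\Delta_i$. All terms of the sum in (A.2) are nonnegative, so $e^{\theta_i'}\Delta_i^2\le\Delta_i$. Either alternative in Condition 1(c) now gives $\Delta_i\le M$. ∎

By (A.2), each $\hat\theta_s$ is Lipschitz. Lemma 1 and (A.1) therefore apply wherever they are used below.

**Lemma 3.** *Under Condition 1(a), $\|u_w\|^2\le3M\,\mathrm{KL}(w)$. Whenever (5) holds, $0\le\sqrt{\mathrm{KL}(\hat w)}-\sqrt{\Xi_n}\le2\sqrt\Lambda$.*

*Proof.* For $x\ge0$ we have $\phi(x)\ge x^2/2$. We also have $e^{-x}\ge(2-x)/(2+x)$, which is equivalent to $\phi(-x)\ge x^2/(2+x)$. Since $u_{w,i}\ge-M$, the first claim follows.

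Put $L=\mathrm{KL}(\hat w)$. Applying (5) at $\hat w$ and at an oracle weight gives
$$(\sqrt L+\sqrt{\Xi_n})(\sqrt L-\sqrt{\Xi_n}-\sqrt\Lambda)\le2\Lambda .$$
This is impossible if $\sqrt L-\sqrt{\Xi_n}>2\sqrt\Lambda$. ∎

### A.2 Proof of Theorem 1

By Lemma 3 and Markov's inequality, it suffices to prove (5). By (3), this means bounding $|\delta(u_w)|$. Define
$$b_s=\hat\theta_s(\mu)-\log\mu,\qquad v_s=\hat\theta_s(y)-\hat\theta_s(\mu),\qquad T_s=\varepsilon^\top v_s,\qquad d_s=ET_s .$$
The number $d_s$ is the degrees of freedom of candidate $s$. A subscript $w$ denotes a weighted average over $s$, so $u_w=b_w+v_w$. By (A.2), $\|v_s\|^2\le MT_s$, and by convexity $\|v_w\|^2\le MT_w$.

Let $B=\operatorname{span}(b_1,\dots,b_S)$ and $U=V+\operatorname{span}(b_1)$. Then $B\subset U$, $u_w\in U$ and $\dim U\le2r$.

*Step 1: the case $S\ge r$.* We have
$$\delta(u_w)=\varepsilon^\top u_w-\sum_iy_i\{\hat\theta_i(w,y)-\hat\theta_i(w,y-\mathbf e_i)\}.$$
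Lemma 2 gives $|\delta(u_w)|\le\zeta_U\|u_w\|+M\sum_iy_i\lambda_i$. By Lemma 3, (5) holds with $\Lambda=3M\zeta_U^2+M\sum_iy_i\lambda_i$, and $E\Lambda\le7Mr$.

Steps 2 and 3 are valid for all $S$ and $r$.

*Step 2: the error is controlled by the degrees of freedom.* By (A.2), $\|D_iv_s\|^2\le MD_iv_{s,i}$. By (A.1), $\sum_i\mu_iED_iv_{s,i}=d_s$. Lemma 1 therefore gives $E\delta(v_s)^2\le2Md_s$.

Put $A=\sum_s\delta(v_s)^2/d_s$, with $0/0=0$, so that $EA\le2MS$. Since $\delta(u_w)=\varepsilon^\top b_w+\sum_sw_s\delta(v_s)$, the Cauchy–Schwarz inequality gives
$$|\delta(u_w)|\le\zeta_B\|b_w\|+\Big(A\sum_sw_s^2d_s\Big)^{1/2}\le\zeta_B\|b_w\|+\sqrt{Ad_w}.\tag{A.3}$$

*Step 3: $T_w$ is controlled by the realized loss.* We have
$$\|b_w\|\le\|u_w\|+\sqrt{MT_w}.\tag{A.4}$$
Hence $T_w=\varepsilon^\top u_w-\varepsilon^\top b_w\le2\zeta_U\|u_w\|+\zeta_B\sqrt{MT_w}$. The last term is at most $(T_w+M\zeta_B^2)/2$, so
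$$T_w\le4\zeta_U\|u_w\|+M\zeta_B^2.\tag{A.5}$$

*Step 4: $d_s$ is controlled by $T_s$.* The Poincaré inequality is too crude for $T_s$ itself. We apply it instead to an average of $T_s$ along the segment from $\mu$ to $y$. For $\tau\in[0,1]$, let
$$v_s^\tau=\hat\theta_s(\mu+\tau\varepsilon)-\hat\theta_s(\mu),\qquad T_s(\tau)=\varepsilon^\top v_s^\tau,\qquad F_s(\tau)=\int_0^\tau T_s(\sigma)\,d\sigma .$$
By (A.2), $T_s(\tau)$ is nondecreasing from $0$ to $T_s$, and $\|v_s^\tau\|^2\le MT_s$. Also by (A.2), $\|v_s-v_s^\tau\|\le M(1-\tau)\zeta_V$. Thus
$$0\le T_s-T_s(\tau)\le M(1-\tau)\zeta_V^2.\tag{A.6}$$

Let $-\Psi_s(z)$ be the minimum value in (1). The function $\Psi_s$ is convex, and $\hat\theta_s(z)$ is a subgradient that is continuous in $z$. Increments of $\Psi_s$ are therefore line integrals of $\hat\theta_s$. This gives
$$F_s(\tau)=\Psi_s(\mu+\tau\varepsilon)-\Psi_s(\mu)-\tau\varepsilon^\top\hat\theta_s(\mu)$$
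and
$$D_iF_s(\tau)=\tau\int_0^1\{\hat\theta_{s,i}(\mu+\tau\varepsilon+\sigma\tau\mathbf e_i)-\hat\theta_{s,i}(\mu)\}\,d\sigma .$$
By Lemma 2, the integrand lies between $v^\tau_{s,i}$ and $v^\tau_{s,i}+D_iv^\tau_{s,i}$, and $0\le D_iv^\tau_{s,i}\le M$. Hence
$$\{D_iF_s(\tau)\}^2\le2(v^\tau_{s,i})^2+2MD_iv^\tau_{s,i}.$$
Using both parts of (A.1),
$$\operatorname{Var}F_s(\tau)\le2E\|v_s^\tau\|^2+2M\,ET_s(\tau)\le4Md_s .$$

Fix $t\in(0,1]$ and put $Q_s=\{F_s(1)-F_s(1-t)\}/t$. Then $\operatorname{Var}Q_s\le16Md_s/t^2$, so $A'=\sum_s(Q_s-EQ_s)^2/d_s$ satisfies $EA'\le16MS/t^2$. By (A.6), $Q_s\le T_s$ and $EQ_s\ge d_s-Mtr/2$. It follows that
$$d_s\le T_s+\sqrt{A'd_s}+Mtr/2\quad\text{for every }s.$$
Using $\sqrt{A'd_s}\le(A'+d_s)/2$ and averaging over $s$,
$$d_w\le2T_w+A'+Mtr.\tag{A.7}$$

*Step 5: the case $S<r$.* Take $t=(S/r)^{1/3}$ and write $\psi=\psi(S,r)$. Then $S=t\psi$ and $t^2r=\psi$. By (A.3), (A.4) and the arithmetic–geometric mean inequality,
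$$|\delta(u_w)|\le\zeta_B\|u_w\|+\frac t2(T_w+d_w)+\frac{M\zeta_B^2+A}{2t}.$$
Inserting (A.7) and then (A.5) gives $|\delta(u_w)|\le(\zeta_B+6t\zeta_U)\|u_w\|+\Lambda_0$, where
$$\Lambda_0=\frac t2\,(3M\zeta_B^2+A'+Mtr)+\frac{M\zeta_B^2+A}{2t}.$$
By Lemma 3, (5) holds with $\Lambda=3M(\zeta_B+6t\zeta_U)^2+\Lambda_0$. Finally,
$$E(\zeta_B+6t\zeta_U)^2\le(\sqrt S+6t\sqrt{2r})^2\le90\psi,\qquad E\Lambda_0\le10M\psi+\tfrac32M\psi .$$
Thus $E\Lambda\le300M\psi$. ∎

### A.3 Proof of Theorem 2

Let every candidate fix $\theta_i=\tau_0$ for $i>r$, where $\tau_0\ge0$ solves $(n-r)\phi(\tau_0)=\ell_n$. These coordinates add $\ell_n$ to $\mathrm{KL}(w)$ and add a term free of $w$ to $\mathcal C(w)$. We drop them and work in $\mathbb R^r$.

*Step 1: the fits.* Put
$$q=\min(S-1,r),\qquad \eta=(q/r)^{1/3}/100,\qquad \alpha=24\eta^2\le\eta/4 .$$
We may assume $q\ge2$. For $z\in\{0,1\}^r$, let $\sigma(z)=\sum_i i\,z_i$ be the checksum of Varshamov and Tenengolts (1965). Congruences below are modulo $q$. For $s=1,\dots,q$, define
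$$g_{s,i}(z)=\alpha\,\mathbf 1\{z_i=0,\ \sigma(z)+i\equiv s\},\qquad \vartheta_s(z)=\eta z+g_s(z)\in[0,\eta]^r .$$
We will arrange that $\hat\theta_s(y)=\vartheta_s(z(y))$, where $z_i(y)=\min(y_i,1)$. The other $S-q\ge1$ candidates have $\Theta_s=\{0\}$, so the oracle loss on these $r$ coordinates is zero.

*Step 2: the penalties.* We use a maximum of minorants, as is usual in convex interpolation (Taylor et al., 2017). Fix $s\le q$ and omit it from the notation. For $\theta,\theta'\in[0,\eta]^r$, let
$$\mathrm{Br}(\theta,\theta')=\sum_ie^{\theta_i'}\phi(\theta_i-\theta_i'),\qquad\text{so that}\qquad 0\le\mathrm{Br}(\theta,\theta')\le|\theta-\theta'|^2 .$$
On $[0,\eta]^r$, define
$$\Gamma(\theta)=\max_{z\in\{0,1\}^r}\big\{z^\top(\theta-\tfrac\eta2\mathbf 1)+\mathrm{Br}(\theta,\vartheta(z))\big\},\qquad h(\theta)=\Gamma(\theta)-\sum_ie^{\theta_i},$$
and set $h=+\infty$ elsewhere. On the cube, $h$ is a maximum of affine functions. It is therefore closed and convex, and (4) holds with $M=1$.

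Suppose that $z$ and $z'$ differ in $k\ge1$ coordinates. Since $\alpha\le\eta/4$,
$$(z-z')^\top\{\vartheta(z)-\tfrac\eta2\mathbf 1\}\ge\eta k/4 .$$
Each $g(z)$ is supported in one residue class, which has at most $2r/q$ elements. Therefore
$$\mathrm{Br}(\vartheta(z),\vartheta(z'))\le\eta^2k+4(r/q)\alpha^2=\eta^2k+2304\cdot10^{-6}\,\eta\le\eta k/4 .$$
These two inequalities show that, at $\theta=\vartheta(z)$, the maximum defining $\Gamma$ is attained by $z$. Hence $\Gamma(\theta)-z^\top\theta\ge-\frac\eta2z^\top\mathbf 1$ on the cube, with equality at $\vartheta(z)$.

Now let $z=z(y)$. If $y_i>z_i$, then $\vartheta_i(z)=\eta$. So $\vartheta(z)$ also minimizes $-(y-z)^\top\theta$ over the cube. It therefore minimizes $\Gamma(\theta)-y^\top\theta$, which is the objective in (1).

*Step 3: the criterion.* Let $N_1=\#\{i:y_i=1\}$. For $y_i\ge1$, the value $g_{s,i}(z(y-\mathbf e_i))$ is nonzero exactly when $y_i=1$ and $\sigma(z)\equiv s$. Thus
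$$\delta(g_s)=\alpha N_1\mathbf 1\{\sigma(z)\equiv s\}-\alpha\,\#\{i:y_i=0,\ \sigma(z)+i\equiv s\}.$$
Let $s^*\equiv\sigma(z)$. Then $\delta(g_s)\le0$ for $s\ne s^*$, while
$$G:=\delta(g_{s^*})=\alpha(N_1-N_0),\qquad N_0=\#\{i:y_i=0,\ i\equiv0\}.$$
The variable $N_1-N_0$ has mean at least $r/(2e)$ and variance at most $r$, and $1/(2e)>1/6$. Also, $\delta(\eta z)$ is $\eta$ times a sum of $r$ i.i.d. centered variables with finite variance, and $r\eta^2=10^{-4}q^{2/3}r^{1/3}\to\infty$. So, with probability tending to one,
$$G\ge\alpha r/6=4r\eta^2,\qquad|\delta(\eta z)|\le r\eta^2/2,\qquad\sum_iz_i\ge0.6r .$$
On this event, compare $\hat w$ with the unit weight on $s^*$. Using (3) and $0\le\mathrm{KL}(w)\le r\eta^2$, we obtain
$$-\tfrac12r\eta^2-\hat w_{s^*}G\le\mathcal C(\hat w)-c_0\le\tfrac32r\eta^2-G .$$
Hence $\hat w_{s^*}\ge1/2$. All fits are nonnegative, so $\hat\theta_i(\hat w,y)\ge\eta/2$ whenever $z_i=1$. Since $q\ge\frac23\min(S,r)$,
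$$\mathrm{KL}(\hat w)\ge0.6\,r\eta^2/8\ge10^{-6}\psi(S,r).\qquad∎$$

### A.4 Proof of Theorem 3

*Localization.* Put $\rho_n=\min\{\rho,(2\max_i|x_i|)^{-1}\}\ge c/\sqrt p$. Let $h_s$ be zero on $\Theta_s=\{X_{(s)}\beta:|\beta-\beta_s^*|\le\rho_n\}$ and infinite elsewhere. Write $\hat\theta_s(z)=X_{(s)}\tilde\beta_s(z)$, so that $\tilde\beta_s(\mu)=\beta_s^*$. For two points of $\Theta_s$, Condition 2 gives
$$\sum_i(e^{\theta_i}-e^{\theta_i'})(\theta_i-\theta_i')\ge cn|\beta-\beta'|^2,\qquad\|\theta-\theta'\|^2\le Cnp\,|\beta-\beta'|^2.\tag{A.8}$$
It also gives $|\theta_i-\theta_i'|\le1$, $\theta_i\ge-Cp$ and $\mu_i\le\sqrt{Cn}$. Condition 1 therefore holds with $M=C(p+\log n)$, and $r\le p$.

By (A.2) and (A.8), $|\tilde\beta_s(z)-\beta_s^*|\le|X^\top(z-\mu)|/(cn)$. Since $E|X^\top\varepsilon|^2\le Cnp$,
$$\max_{s,z}|\tilde\beta_s(z)-\beta_s^*|=O_P(\sqrt{p/n})=o_P(\rho_n),\tag{A.9}$$
where $z$ ranges over $y$ and all $y-\mathbf e_i$ with $y_i\ge1$. With probability tending to one, all these minimizers are interior. By convexity they are then the unconstrained maximum likelihood estimates. We may therefore work with the localized fits, using the notation of Appendix A.2.

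*Part (i).* The expansion follows from (6). For $|v|\le1/2$ and any real $u$, we have $\phi(u-v)\le C\{\phi(u)+v^2\}$. Indeed, $\phi$ is comparable to a quadratic on bounded intervals, and $\phi(u-v)/\phi(u)$ is bounded for $|u|>1$. Since $|v_{w,i}|\le1/2$,
$$\xi_n\le\mathrm{KL}^*(w)\le C\{\mathrm{KL}(w)+\max_s\|v_s\|^2\}\quad\text{for all }w.$$
By (A.8) and (A.9), $\max_s\|v_s\|^2=O_P(p^2)$. Hence $\Xi_n\ge c\,\xi_n-O_P(p^2)$, and (7) follows because $\psi(S,p)\le p$.

*Part (ii).* Condition 1 now holds with bounded $M$, and the norms $|\cdot|$ and $\|\cdot\|$ are uniformly equivalent. Theorem 1 settles the case $S\ge p$, so let $S<p$. All $O_P$ terms below are uniform in $w$.

If $V_s$ is the column space of $X_{(s)}$, then $T_s\le\zeta_{V_s}\sqrt{MT_s}$, so $d_s\le Mp_s$. It suffices to prove
$$\|b_w\|+\Big(\sum_sw_s^2p_s\Big)^{1/2}\le O_P(1)\,(\|u_w\|+\sqrt S).\tag{A.10}$$
Indeed, (A.3) and Lemma 3 then give (5) with $\Lambda=O_P(S)$, and hence the result.

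Let $\Omega_s=\operatorname{diag}\{\exp(X_{(s)}\beta_s^*)\}$ and $H_s=X_{(s)}(X_{(s)}^\top\Omega_sX_{(s)})^{-1}X_{(s)}^\top$. When the minimizers are interior, the score equations read $X_{(s)}^\top\varepsilon=X_{(s)}^\top\Omega_s\{v_s+\phi(v_s)\}$, with $\phi$ applied coordinatewise. Thus
$$v_s=H_s\varepsilon-R_s,\qquad R_s=H_s\Omega_s\phi(v_s).$$
Conditions 2 and 3 give $\lambda_{\min}(X_{(s)}^\top X_{(s)})\ge cn$, so $\max_i|v_{s,i}|\le C\sqrt{p/n}\,\|v_s\|$. The operator norm of $H_s\Omega_s$ is bounded. Hence $\|R_s\|\le C\sqrt{p/n}\,\|v_s\|^2\le C\sqrt{p/n}\,T_s$. By (A.5), $S<p$ and $p^2/n\to0$,
$$\|R_w\|\le o_P(1)\,(\|u_w\|+\sqrt S).\tag{A.11}$$

The linear part is handled by moment bounds of the kind used for least squares (Hansen, 2007; Zhang, 2021). Let $\Sigma=\operatorname{diag}(\mu)$, $\tilde\varepsilon=\Sigma^{-1/2}\varepsilon$ and $J_s=\Sigma^{1/2}H_s\Sigma^{1/2}$. The matrix $J_s$ is positive semidefinite of rank $p_s$, and its nonzero eigenvalues lie in $[c,C]$. The $\tilde\varepsilon_i$ are independent and standardized, with bounded eighth moments. By Whittle (1960, Theorem 2), every nonrandom matrix $N$ satisfies
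$$E(\tilde\varepsilon^\top N\tilde\varepsilon-\operatorname{tr}N)^4\le C\{\operatorname{tr}(NN^\top)\}^2.\tag{A.12}$$

Let $\Pi$ be the Euclidean projection onto $\Sigma^{1/2}B$. For $N=J_s\Pi J_s$, both $\operatorname{tr}N$ and $\operatorname{tr}N^2$ are at most $CS$. Summing (A.12) over $s$ gives $\max_s|\Pi J_s\tilde\varepsilon|=O_P(\sqrt S)$. Apply $\Pi\Sigma^{1/2}$ to the identity $b_w=u_w+R_w-H_w\varepsilon$ to get
$$\|b_w\|\le\|u_w\|+\|R_w\|+O_P(\sqrt S).$$
Combining this with the same identity and (A.11),
$$\|b_w\|+\|H_w\varepsilon\|\le O_P(1)\,(\|u_w\|+\sqrt S).\tag{A.13}$$

Finally, let $\gamma_{sk}=\operatorname{tr}(J_sJ_k)\ge0$. Then $\operatorname{tr}(J_s^2J_k^2)\le C\gamma_{sk}$ and $\gamma_{ss}\ge cp_s$. Put
$$K=\max_{s,k}\,(\tilde\varepsilon^\top J_sJ_k\tilde\varepsilon-\gamma_{sk})^2/\gamma_{sk},$$
with $0/0=0$. By (A.12), $EK^2\le CS^2$, so $K=O_P(S)$. For every pair, $\tilde\varepsilon^\top J_sJ_k\tilde\varepsilon\ge\gamma_{sk}-\sqrt{K\gamma_{sk}}\ge(\gamma_{sk}-K)/2$. Since the weights are nonnegative and sum to one,
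$$\|H_w\varepsilon\|^2=\sum_{s,k}w_sw_k\,\tilde\varepsilon^\top J_sJ_k\tilde\varepsilon\ge c\sum_sw_s^2p_s-K/2 .$$
Together with (A.13), this proves (A.10). ∎
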